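# Adaptation Creates Confounding: Optimal Guard Bands for Counterfactual Conformal Inference Under Dependence and Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal coverage error of online prediction intervals for potential outcomes when treatment is unconfounded given current covariates, but not necessarily given the past. Doubly robust adaptive conformal inference with feedback delayed by $g$ steps has coverage gap of order $g/T+\beta(g)$, plus a product of nuisance errors, under $\beta$-mixing and arbitrary drift. We prove a converse for all procedures with informative intervals. Each has an implicit guard band $g$, and its worst-case gap is at least of order $g/T+\beta(g)$ for every mixing rate at once. The minimax gap is therefore $\min_g\{g/T+\beta(g)\}$, and no procedure adapts to $\beta$. Two relaxations remove this barrier without knowledge of $\beta$. If only undercoverage matters, the mixing term falls to $T^{-1}\sum_{k\le T}\beta(k)$. Under stationarity, the two-sided gap falls to $\beta(\Theta(T))$. We give matching lower bounds for both.

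**Keywords:** conformal prediction, counterfactual inference, $\beta$-mixing, guard bands, minimax lower bounds

## 1 Introduction

Adaptive conformal inference (ACI; Gibbs and Candès, 2021) keeps its error rate on target by reacting to its own mistakes. For treatment effects, some of those mistakes are never seen, and the procedure must react to an estimate of them.

Koukorinis and Silva (2026) combine ACI with doubly robust (DR) estimation for stationary $\beta$-mixing data. They bound the coverage gap by three terms: a mixing gap $\min_g\{g/T+2\beta(g)\}$, a product of nuisance errors, and an adaptation rate. They ask whether the first term can be tightened, and they name non-stationarity as the main open problem. Their calibration target is an observable pseudo-outcome. For such a target the deterministic ACI bound already holds, so no mixing term is needed. Both questions become substantive when the target is a potential outcome.

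The obstacle is the identifying assumption. Treatment is unconfounded given the current covariates, but an adaptive interval also depends on the past. Given the past, treated and untreated outcomes may have different laws. The DR estimate of miscoverage, which is unbiased for every fixed interval, can then be biased for the interval actually reported.

We find the price of this confounding in three settings.

| Requirement | Optimal order | $\beta(k)=k^{-r}$, $r>1$ | Must know $\beta$? |
|---|---|---|---|
| (a) Two-sided, arbitrary drift | $\min_g\{g/T+\beta(g)\}$ | $T^{-r/(r+1)}$ | Yes |
| (b) Undercoverage only, arbitrary drift | $T^{-1}\{1+\sum_{k\le T}\beta(k)\}$ | $T^{-1}$ | No |
| (c) Two-sided at time $T$, stationary | $\beta(\Theta(T))$ | $T^{-r}$ | No |

> **Scope of Guarantees**
> - **Target.** The potential outcome $Y_t(1)$, whether or not it is observed. Individual treatment effects follow by combining the two arms.
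> - **Upper bounds.** They are finite-sample and allow arbitrary nuisance learners. Those for (a) and (b) hold on every time window.
> - **Lower bounds.** They hold for arbitrary randomised procedures, even with known propensity. In (b), conservatism on i.i.d. data is subtracted from the bound.
> - **Not claimed.** Coverage of the conditional average effect, coverage conditional on the past, or sharp constants.

**Related work.** Lei and Candès (2021) and Yang et al. (2024) give doubly robust prediction sets for independent data. Qiao et al. (2026) drive an online update with DR miscoverage estimates. Their actions are drawn from a logging policy given the whole history, so the confounding studied here does not arise. For observed outcomes, Barber and Pananjady (2025) prove the mixing gap for split conformal prediction and show that it is tight for that method. Our lower bounds concern all methods. El Halabi and Brandt (2026) analyse ACI with delayed feedback, and Abélès et al. (2025) use delays to neutralise mixing in generalisation bounds. The upper bound in (a) combines these known ideas. Gui et al. (2026) study the cost of enforcing long-run coverage of observed outcomes. Like them, we sometimes override a base interval by the full or the empty set.

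**Contributions.**
- *Main result:* every informative procedure is matched, up to a constant and for all mixing rates simultaneously, by ACI with a single guard band (Theorem 1).
- A gate whose excess miss count is bounded on every window when $\beta$ is summable, with a matching lower bound (Theorem 2).
- A leave-one-block-out correction whose gap is exponentially small for stationary, geometrically mixing data, again with a matching lower bound (Theorem 3).

## 2 Setup and Inferential Targets

### 2.1 Data and Assumptions

Let $Z_t=(X_t,W_t,Y_t(0),Y_t(1))$, $t\ge1$, have marginal laws $P_t$, which may change arbitrarily with $t$. We observe $X_t$, the treatment $W_t\in\{0,1\}$ and $Y_t=Y_t(W_t)\in\mathbb R$. Fix $\alpha\in(0,1/5]$ and $\eta\in(0,1/2]$.

**A1 (Contemporaneous unconfoundedness).** $W_t\perp(Y_t(0),Y_t(1))\mid X_t$ for each $t$.

**A2 (Overlap).** $e_t(x)=\mathbb P(W_t=1\mid X_t=x)\in[\eta,1-\eta]$.

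**A3 (Mixing).** For a nonincreasing *envelope* $\beta:\{1,2,\dots\}\to[0,1]$ and all $t,k\ge1$,
$$d_{\rm TV}\big(\mathcal L(Z_{\le t},Z_{\ge t+k}),\ \mathcal L(Z_{\le t})\otimes\mathcal L(Z_{\ge t+k})\big)\le\beta(k).$$

Our lag is indexed one step higher than that of Koukorinis and Silva. Let $\mathcal P(\beta)$ be the class of laws satisfying A1–A3, so that $\mathcal P(0)$ consists of independent sequences. Write
$$L=1/\eta,\qquad K=\lceil 2L/\alpha\rceil,\qquad B(n)=\sum_{k=1}^n\beta(k).$$

Let $\mathcal F_t$ be generated by the observations up to time $t$ and an independent random seed. For $t\le0$ it is generated by the seed alone. A *procedure* reports a set $\hat C_t\subseteq\mathbb R$ based on $\mathcal F_{t-1}$ and $X_t$. All maps are assumed jointly measurable.

### 2.2 Objects

A *forecast* $f=(C,\hat e,\hat m)$ consists of a set-valued map $C(x)$, a propensity estimate $\hat e(x)\in[\eta,1]$, and an estimate $\hat m(x)\in[0,1]$ of
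$$m_t^C(x)=P_t\{Y(1)\notin C(x)\mid X=x\}.$$
We take $\hat m=0$ when $C\equiv\mathbb R$ and $\hat m=1$ when $C\equiv\emptyset$. A forecast $f_t=(C,\hat e,\hat m)$ used at time $t$ gives four quantities.

| Object | Definition | Role |
|---|---|---|
| $\ell_t$ | $\mathbf 1\{Y_t(1)\notin C(X_t)\}$ | True miss, hidden if $W_t=0$ |
| $\psi_t$ | $\hat m(X_t)+W_t\{\ell_t-\hat m(X_t)\}/\hat e(X_t)$ | Observable DR feedback |
| $\bar p_t$ | $\int m_t^C\,dP_t$ | Miscoverage on a fresh draw from $P_t$ |
| $\rho_t$ | $L\,\mathbb E\big[\lVert\hat e-e_t\rVert_2\,\lVert\hat m-m_t^C\rVert_2\big]$ | Product-bias term |

Norms are in $L^2(P_t)$. The variables $\psi_t$, $\psi_t-\alpha$ and $\psi_t-\ell_t$ all lie in $[-L,L]$. When the propensity is known, $\rho_t=0$.

### 2.3 Inferential Targets

Let $p_t=\mathbb P(Y_t(1)\notin\hat C_t)$. A *window* is a set $I$ of consecutive times. For a procedure $\mathcal A$ that is given the true propensities, define
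$$\operatorname{Gap}_T(\mathcal A,\beta)=\frac1T\ \sup_{P\in\mathcal P(\beta)}\ \max_{I\subseteq[1,T]}\Big|\sum_{t\in I}(p_t-\alpha)\Big|.$$
Up to a factor of two, it is equivalent to use only the windows $[1,t]$.

Reporting $\emptyset$ with probability $\alpha$ and $\mathbb R$ otherwise gives zero gap. We exclude such procedures with a weak requirement on Gaussian data. For a binary sequence $a$ and $\Lambda\ge1$, let $P_{a,\Lambda}$ be the law with $X_t$ constant, $Y_t(0)=0$, and independent variables
$$W_t\sim\mathrm{Bernoulli}(1/2),\qquad Y_t(1)\sim N(0,\Lambda^{2a_t}).$$
Write $P^\circ$ for the i.i.d. law with $a\equiv0$, and $|\hat C_t|$ for Lebesgue measure.

**Definition.** For $\delta\in(0,1]$, a procedure is *$\delta$-informative* if there is $M<\infty$ such that
$$\frac1T\sum_{t\le T}P_{a,\Lambda}(|\hat C_t|>M)\le\frac1{20}\qquad\text{whenever }\Lambda\ge1\text{ and }\sum_{t\le T}a_t\le\delta T .$$

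That is, a small fraction of volatile periods must not make the intervals arbitrarily long at many other times.

For the individual effect $Y_t(1)-Y_t(0)$, run a procedure on each arm at level $\alpha/2$ and report the difference set. The undercoverage bounds add. Our lower bounds apply to individual effects unchanged, because $Y_t(0)=0$ in every construction.

## 3 The Methods

### 3.1 Guard Bands on the Feedback

The first method places a guard band between the current time and all the data that determine the interval, including the ACI feedback. Fix a score $s(x,y)\in(0,1)$.

**Algorithm 1 (Guarded DR-ACI).** Input: guard band $g\ge1$ and step size $\gamma>0$. At time $t$:

1. Set $q_t=\frac12+\gamma\sum_{i\le t-g}(\psi_i-\alpha)$ and $C(x)=\{y:s(x,y)\le q_t\}$.
2. Fit $\hat e$ and $\hat m$ on the observations up to time $t-g$.
3. Report $C(X_t)$, observe $(W_t,Y_t)$, and compute $\psi_t$.

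### 3.2 Widening Without Delay

The second method wraps any base forecasts $f_t$ that are $\mathcal F_{t-g_t}$-measurable, for deterministic $g_t\ge1$.

**Algorithm 2 (Gate).** Input: threshold $\lambda\ge2L$. Start from $R_0=H_0=0$. At time $t$:

1. If $H_{t-1}>\lambda$, the gate is *closed* and we report $\mathbb R$. Otherwise report the base set.
2. Compute $\psi_t$ for the base forecast, even if the gate is closed.
3. Set $R_t=\max(0,\ R_{t-1}+\psi_t-\alpha)$ and $H_t=\max(R_t,\ H_{t-1}-\alpha/2)$.

Here $R_t$ is the CUSUM statistic of Page (1954). The gate closes immediately, and $H_t$ makes it reopen slowly.

### 3.3 Leave-One-Block-Out Correction

The third method predicts at a single time $T\ge4K+2$. Put $n_0=\lfloor T/2\rfloor$ and $b=\lfloor T/(4K+2)\rfloor$.

**Algorithm 3.**

1. Fit any forecast $f=(C,\hat e,\hat m)$ on the first $n_0$ observations.
2. For $i=1,\dots,K$, let $d_i$ be the average of $\psi_t-\alpha$ over the block $(n_0+(2i-1)b,\ n_0+2ib]$.
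3. Set
$$u_i=\prod_{j\ne i}\Big(1-\frac{|d_j|}L\Big),\qquad \bar u=\frac1K\sum_iu_i,\qquad w=\alpha(1-\bar u)-\frac1K\sum_iu_id_i .$$
4. Using fresh randomness, report $C(X_T)$ with probability $\bar u$, $\emptyset$ with probability $w$, and $\mathbb R$ otherwise.

## 4 Theory

### 4.1 Main Results

**Theorem 1 (Guard bands are sufficient and necessary).**

*(i) Under A1–A3, Algorithm 1 satisfies, for every window $I$,*
$$\Big|\sum_{t\in I}(p_t-\alpha)\Big|\le\underbrace{2L\{g+|I|\beta(g)\}}_{\text{mixing}}+\underbrace{\sum_{t\in I}\rho_t}_{\text{nuisance}}+\underbrace{1/\gamma}_{\text{adaptation}} .$$

*(ii) Let $\mathcal A$ be any $\delta$-informative procedure. Put $D=T\operatorname{Gap}_T(\mathcal A,0)$ and $g=\lceil100D\rceil$. Then, for every envelope $\beta$,*
$$\operatorname{Gap}_T(\mathcal A,\beta)\ge\frac{\delta}{306}\Big\{\frac gT+\beta(g)\Big\}.\tag{1}$$
*Moreover, if $g\le T$, there is a stationary law in $\mathcal P(\beta)$ with propensity $1/2$ under which*
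$$\frac1T\sum_{t\le T}p_t\ \ge\ \alpha+\frac{\delta\,\beta(g)}{100}-\frac DT.\tag{2}$$

The number $g$ in (ii) is determined by how $\mathcal A$ behaves on independent data. Algorithm 1 with that guard band and $\gamma\asymp1/g$ therefore matches $\mathcal A$, up to a constant, for every $\beta$ at once.

Inequality (2) shows that robustness to drift causes undercoverage on data that do not drift. Suppose a procedure has the usual $O(1/T)$ guarantee of ACI on independent sequences, so that $D$ is bounded. Then it undercovers on a stationary, finitely dependent process by an amount that does not shrink with $T$.

**Corollary 1 (Minimax gap).** *There are $\delta_0,C_0>0$, depending only on $\alpha$ and $\eta$, such that for $0<\delta\le\delta_0$, every $T$ and every $\beta$,*
$$\frac\delta{306}\min_{g\ge1}\Big\{\frac gT+\beta(g)\Big\}\le\inf_{\mathcal A\ \delta\text{-informative}}\operatorname{Gap}_T(\mathcal A,\beta)\le C_0\min_{g\ge1}\Big\{\frac gT+\beta(g)\Big\}.$$
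*For fixed $\delta$ and $0<r'<r$, procedures that attain the rate $T^{-r/(r+1)}$ for $\beta(k)=k^{-r}$ have gap at least of order $T^{-r'/(r+1)}$ for $\beta(k)=k^{-r'}$. They therefore miss the minimax rate there.*

**Remark (Source of the gap).** Suppose treatment is unconfounded given $(X_t,\mathcal F_{t-1})$, with known propensity at least $\eta$. Then $\mathbb E\psi_t=\mathbb E\ell_t$ even for $g=1$, and the proof of (i) gives an $O(1/T)$ gap under any dependence. The mixing gap is thus the price of the weaker assumption A1. Smooth outcome densities do not remove it, since the outcomes in (2) are Gaussian scale mixtures.

For width under drift, we use the quantile loss $Q_t(q)=\alpha q+\mathbb E\{s(X_t,Y_t(1))-q\}_+$, which is minimised by the oracle threshold at time $t$.

**Proposition 1 (Width under drift).** *Assume A1–A3 and $\gamma Lg\le1$. For any deterministic $q_t^*\in[0,1]$ with path length $\Pi=\sum_{t<T}|q^*_{t+1}-q^*_t|$, Algorithm 1 satisfies*
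$$\frac1T\sum_{t\le T}\mathbb E\{Q_t(q_t)-Q_t(q_t^*)\}\le\frac{1+2\Pi}{\gamma T}+\gamma L^2g+4L\beta(g)+\frac2T\sum_{t\le T}\rho_t .$$

A procedure that is allowed to overcover can do much better on the side of undercoverage.

**Theorem 2 (Undercoverage under drift).**

*(i) Under A1–A3, Algorithm 2 satisfies, for every window $I$,*
$$\sum_{t\in I}(p_t-\alpha)\le\lambda+L+2LK\,B(|I|)+\sum_{t\in I}\{2L\beta(g_t)+\rho_t\}.$$
*For $g_t=\lceil t/2\rceil$, the right side is at most $\lambda+L+2L(K+2)B(|I|)+\sum_{t\in I}\rho_t$.*

*(ii) Let $b=\lfloor\lambda/(2L)\rfloor$, and suppose $g_t\ge2b$ for $t>4b$. For $0<\varepsilon\le\alpha/2$, the expected fraction of times $t\le T$ at which the gate is closed is at most*
$$\frac1\varepsilon\bigg[\frac1T\sum_{t\le T}\big\{\mathbb E(\bar p_t-\alpha+\varepsilon)_++\rho_t\big\}+4L\sqrt{\frac{1+B(b)}b}+\frac{2\lambda}T\bigg].$$

*(iii) For any procedure, let $p_t^\circ$ be its miscoverage under $P^\circ$, and let $\kappa_t=(\alpha-p_t^\circ)_++P^\circ(|\hat C_t|=\infty)$. For every $\beta$ and every window $I$,*
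$$\sup_{P\in\mathcal P(\beta)}\sum_{t\in I}(p_t-\alpha)\ge\frac{B(|I|)}{20}-\sum_{t\in I}\kappa_t .$$

The guard band no longer appears as an additive cost in (i), so it can be very long. By (ii), the gate rarely closes if $\beta(k)\to0$, $\lambda$ is large, and the base forecasts are consistent at level $\alpha-\varepsilon$. The long-run average of $\kappa_t$ can be made arbitrarily small by choices that do not involve $\beta$ (Appendix A.3). Part (iii) then shows that the term $B(|I|)$ cannot be improved.

**Theorem 3 (Stationary data).**

*(i) Assume A1–A3 and that all $P_t$ are equal. The probabilities in Algorithm 3 are well defined, and*
$$|p_T-\alpha|\le(K+1)\,\beta\big(\lfloor T/(4K+2)\rfloor\big)+\rho_T .$$
*The base set is overridden with probability at most*
$$\frac KL\big\{\mathbb E|\bar p_T-\alpha|+\rho_T\big\}+4K\sqrt{\frac{1+B(b)}b}.$$

*(ii) For any procedure with $P^\circ(|\hat C_T|=\infty)\le1/20$, some stationary law in $\mathcal P(\beta)$ with propensity $1/2$ has $|p_T-\alpha|\ge\beta(5T)/4000$.*

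With known propensity, the optimal stationary gap is therefore of order $T^{-r}$ under polynomial mixing and $e^{-\Theta(T)}$ under geometric mixing. The corresponding mixing gaps are $T^{-r/(r+1)}$ and $(\log T)/T$. For continuous scores and summable $\beta$, an ordinary weighted quantile is overridden with probability $O(T^{-1/2})$ (Appendix A.3).

The proofs use three lemmas.

### 4.2 Lemma 1: Product Bias Behind a Guard Band

**Lemma 1.** *Let $f_t$ and $u\in[-1,1]$ be $\mathcal F_{t-g}$-measurable. Then $|\mathbb E\,u(\psi_t-\ell_t)|$ and $|\mathbb E\,u(\psi_t-\bar p_t)|$ are both at most $2L\beta(g)+\rho_t$.*

*Proof.* The variables $u(\psi_t-\ell_t)$ and $u\psi_t$ lie in $[-L,L]$. By A3, replacing $Z_t$ by a copy independent of $\mathcal F_{t-g}$ changes their expectations by at most $2L\beta(g)$. After the replacement we may treat the forecast as fixed. Since $\psi_t-\ell_t=(W_t/\hat e-1)(\ell_t-\hat m)$, A1 gives
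$$\int\psi_t\,dP_t-\bar p_t=\int(\psi_t-\ell_t)\,dP_t=\int\Big(\frac{e_t}{\hat e}-1\Big)(m_t^C-\hat m)\,dP_t.\tag{3}$$
By Cauchy–Schwarz, the expected absolute value of (3) is at most $\rho_t$. ∎

### 4.3 Lemma 2: Fluctuations Within a Block

**Lemma 2.** *Let $J=(j,j+b]$, and let $f_t$ be $\mathcal F_{j-b}$-measurable for all $t\in J$. Then*
$$\mathbb E\Big|\sum_{t\in J}(\psi_t-\bar p_t)\Big|\le\sum_{t\in J}\rho_t+4L\sqrt{b\{1+B(b)\}} .$$

*Proof.* By (3), it suffices to bound the mean of $\big|\sum_{t\in J}(\psi_t-\int\psi_t\,dP_t)\big|$, which lies in $[0,2Lb]$. Replacing the whole block by a copy independent of $\mathcal F_{j-b}$ costs at most $2Lb\beta(b)\le2L\sqrt{bB(b)}$.

For fixed forecasts, each term has variance at most $L^2$, and terms $k$ steps apart have covariance at most $2L^2\beta(k)$. The sum therefore has variance at most $4L^2b\{1+B(b)\}$. Adding the two bounds proves the claim. ∎

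### 4.4 Lemma 3: Hidden Regimes

Fix a procedure and $\Lambda$. Let $F_0=N(0,1)$ and $F_1=N(0,\Lambda^2)$, and define
$$c_t^j(a)=\mathbb E_{P_{a,\Lambda}}F_j(\hat C_t),\qquad\Delta_t(a)=c_t^0(a)-c_t^1(a).$$
These depend on $a$ only through $a_1,\dots,a_{t-1}$. Note that
$$F_1(\hat C_t)\le\min(1,|\hat C_t|/\Lambda).\tag{4}$$

Now let $(A_t,A'_t)$ be a $\{0,1\}^2$-valued process. Independently of it, take mutually independent $W_t\sim\mathrm{Bernoulli}(1/2)$ and $\xi_t\sim N(0,1)$. Set $X_t$ constant, $Y_t(0)=0$, and
$$Y_t(1)=\Lambda^{A_t}\xi_t\ \text{ if }W_t=1,\qquad Y_t(1)=\Lambda^{A'_t}\xi_t\ \text{ if }W_t=0 .$$
The regime $A$ affects the observed data, while $A'$ does not.

**Lemma 3.**

*(a) If $\mathbb P(A_t=1)=\mathbb P(A'_t=1)$ for all $t$, then A1 and A2 hold with propensity $1/2$.*

*(b) For every procedure,*
$$\mathbb P(Y_t(1)\notin\hat C_t\mid A,A')=1-c_t^{A_t}(A)+\tfrac12(A'_t-A_t)\Delta_t(A).\tag{5}$$

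*(c) Mark each integer independently with probability $\theta$. Let $A_t$ indicate a mark in $(t-g,t]$, and let $A'$ be an independent copy of $A$. The resulting* burst law *is stationary, and it lies in $\mathcal P(\beta)$ whenever $4g\theta\le\beta(g)$. Also, $\pi=\mathbb P(A_t=1)$ satisfies $g\theta(1-g\theta/2)\le\pi\le g\theta$.*

*Proof.* (a) The law of $Y_t(1)$ given $W_t$ is the same mixture of $F_0$ and $F_1$ for both values of $W_t$.

(b) Given $(A,A')$, the observed data are distributed as under $P_{A,\Lambda}$, and $\hat C_t$ is independent of $(W_t,\xi_t)$. The coverage probability is therefore $\{c_t^{A_t}(A)+c_t^{A'_t}(A)\}/2$, which gives (5).

(c) We use the following fact. If one of two random elements agrees, with probability at least $1-p$, with an element independent of the other, then their joint law is within $2p$ of the product law in total variation. This is the triangle inequality.

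The sequences $Z_{\le t}$ and $Z_{\ge t+k}$ share only the marks in $(t+k-g,t]$. They are thus independent for $k\ge g$. For $k<g$, erasing the shared marks makes the future independent of the past, and it changes the future with probability at most $2g\theta$. The mixing coefficient is then at most $4g\theta\le\beta(k)$. The bounds on $\pi$ are Bonferroni's inequalities. ∎

### 4.5 Proof of Theorem 1

**Part (i).** Let $x_t=\frac12+\gamma\sum_{i<t}(\psi_i-\alpha)$, so that $|q_t-x_t|\le\gamma L(g-1)$.

If $x_t\ge1+\gamma L(g-1)$, the reported set is $\mathbb R$, so $\psi_t=0$ and $x_{t+1}<x_t$. If $x_t\le-\gamma L(g-1)$, the set is empty, so $\psi_t=1$ and $x_{t+1}>x_t$. Each step has size at most $\gamma L$. By induction,
$$-\gamma Lg\le x_t\le1+\gamma Lg.\tag{6}$$
Hence $|\sum_{t\in I}(\psi_t-\alpha)|\le1/\gamma+2Lg$ on every path. Take expectations and apply Lemma 1 with $u=1$.

**Part (ii).** Take $\Lambda=\max(1,80M)$. By (4) and informativeness,
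$$\sum_{t\le T}c_t^1(a)\le T/16\qquad\text{whenever }\sum_{t\le T}a_t\le\delta T.\tag{7}$$
Each $P_{a,\Lambda}$ belongs to $\mathcal P(0)$. So for every $a$ and every window $I\subseteq[1,T]$,
$$\Big|\sum_{t\in I}\{1-c_t^{a_t}(a)-\alpha\}\Big|\le D.\tag{8}$$

**Step 1: $g$ is comparable to $D$.** By (7), some $t$ has $c_t^1(0)\le1/16$. Apply (8) with $I=\{t\}$ to the sequence whose only one is at $t$. This gives $D\ge15/16-\alpha>1/2$, and so $100D\le g\le102D$.

Since $\mathcal P(0)\subseteq\mathcal P(\beta)$, we have $\operatorname{Gap}_T(\mathcal A,\beta)\ge D/T$. This proves (1) when $g>T$. From now on assume $g\le T$.

**Step 2: the burst law.** Use Lemma 3(c) with $g\theta=\delta\beta(g)/10$. Then $0.95\,g\theta\le\pi\le\delta/10$. Sum (5) over $t$, apply (8) to $[1,T]$, and use the independence of $A'$ and $A$:
$$\sum_{t\le T}(p_t-\alpha)\ge-D+\frac\pi2\,\mathbb E\sum_{t\le T}\Delta_t(A)-\frac12\,\mathbb E\sum_{t\le T}A_t\Delta_t(A).\tag{9}$$

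**Step 3: hidden bursts are missed.** We have $c_t^0(a)\ge c_t^{a_t}(a)-a_t$. So (8) gives
$$\mathbb E\sum_{t\le T}c_t^0(A)\ge(1-\alpha-\pi)T-D.$$
By Markov's inequality, $\sum_{t\le T}A_t>\delta T$ with probability at most $1/10$. So (7) gives $\mathbb E\sum_tc_t^1(A)\le T/16+T/10$. Since $\alpha\le1/5$, $\pi\le1/10$ and $D\le T/100$,
$$\mathbb E\sum_{t\le T}\Delta_t(A)\ge0.52\,T.$$

**Step 4: visible bursts must be covered.** When $A_t=1$ we have $\Delta_t(A)\le1-c_t^{A_t}(A)$. Apply (8) to each maximal run of ones in $A_1,\dots,A_T$. The number of runs is at most the number of marks in $(1-g,T]$, whose mean is at most $2T\theta$. Using $D\le g/100$,
$$\mathbb E\sum_{t\le T}A_t\Delta_t(A)\le\alpha\pi T+2T\theta D\le0.23\,\pi T.$$

**Step 5: conclusion.** The right side of (9) is at least $0.145\,\pi T-D\ge\delta\beta(g)T/100-D$. This proves (2).

The gap is now at least both $D/T$ and $\delta\beta(g)/100-D/T$. Averaging these with weights $2/3$ and $1/3$, and using $D\ge g/102$, gives (1). ∎

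Proposition 1 and Corollary 1 are proved in Appendix A.1.

### 4.6 Proof of Theorem 2

**Part (i).** The gate has no guard band, so Lemma 1 does not apply to it directly. We compare it with a rule that closes later, at a time announced in advance. Relabel the window as $\{1,\dots,n\}$, shifting the filtration with it.

**Step 1: a stopping time.** Let $V_j=\sum_{t=1}^j(\psi_t-\alpha)$, so that $V_j\le R_j$. Let $\tau$ be the first $j\in[1,n]$ with
$$V_j>\lambda+\alpha(n-j)/2,$$
and put $\tau=n$ if there is none. For $\tau<t\le n$,
$$H_{t-1}\ge R_\tau-\alpha(t-1-\tau)/2>\lambda .$$
So the gate is closed from time $\tau+1$ to the end of the window. The threshold was not crossed at time $\tau-1$, and $\psi_\tau\le L$. Hence
$$V_\tau\le\lambda+L+\alpha(n-\tau)/2.$$

**Step 2: postponement.** Let $\nu=\tau+\lfloor(n-\tau)/K\rfloor$. Since $\ell_t\ge0$, the number of misses in the window is at most $\sum_{t=1}^{\nu}\ell_t$. Since $L/K\le\alpha/2$,
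$$\sum_{t=1}^{\nu}\psi_t\le\alpha\tau+V_\tau+\frac{L(n-\tau)}K\le\alpha n+\lambda+L.\tag{10}$$

**Step 3: a tapered guard band.** Put $k_t=1+\lfloor(n-t)/K\rfloor$. If $\nu<t\le n$, then
$$t-\tau\ge1+\lfloor(n-\tau)/K\rfloor\ge k_t.$$
As $\nu$ is a function of $\tau$, the event $\{\nu<t\}$ is a union of events $\{\tau=j\}$ with $j\le t-k_t$. It therefore belongs to $\mathcal F_{t-k_t}$.

Apply Lemma 1 with $u=\mathbf 1\{t\le\nu\}$ and guard band $\min(k_t,g_t)$:
$$\mathbb E\sum_{t=1}^{\nu}(\ell_t-\psi_t)\le\sum_{t=1}^n\{2L\beta(k_t)+2L\beta(g_t)+\rho_t\}.$$
Each value of $k_t$ occurs at most $K$ times, so $\sum_t\beta(k_t)\le KB(n)$. Adding (10) proves the first claim. In the original labels, $\sum_{t\in I}\beta(\lceil t/2\rceil)\le2B(|I|)$ by monotonicity, which proves the second.

**Part (ii)** is proved in Appendix A.2.

**Part (iii).** Let $I$ have length $n$ and last element $T$. Draw $N\in\{0,\dots,n\}$ with $\mathbb P(N\ge k)=\pi_k=\beta(k)/2$ for $1\le k\le n$. Choose one of $A$ and $A'$ by a fair coin and set it to one on the last $N$ times of $I$. All other entries are zero. Lemma 3(a) applies by symmetry.

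We check A3. If $t+k>T$, then $Z_{\ge t+k}$ is independent of $Z_{\le t}$. Otherwise the past contains a nonzero regime only if $N>k$, which has probability at most $\beta(k)/2$. The fact used in Lemma 3(c) then bounds the coefficient by $\beta(k)$.

Consider time $t=T-k+1$. With probability $1-\pi_k$, no regime has started. With probability $\pi_k/2$, we have $A\equiv0$ and $A'_t=1$. Discarding the remaining case in (5),
$$p_t\ge(1-\pi_k)p_t^\circ+\frac{\pi_k}4\{1+p_t^\circ-c_t^1(0)\}.$$
Since $(1-3\alpha)/4\ge1/10$, it follows that
$$p_t-\alpha\ge\beta(k)/20-(\alpha-p_t^\circ)_+-c_t^1(0).$$
Sum over $k$ and let $\Lambda\to\infty$. By (4), $\limsup c_t^1(0)\le P^\circ(|\hat C_t|=\infty)$. ∎

### 4.7 Proof of Theorem 3

**Part (i), Step 1: feasibility.** Flag block $j$ with probability $|d_j|/L$, independently over $j$. Let $\omega$ be the probability of exactly one flag. Then $\sum_iu_i|d_i|=L\omega$.

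Also, $1-u_i$ is the probability that some block other than $i$ is flagged. Hence $K(1-\bar u)\ge(K-1)\omega$. As $\alpha(K-1)\ge L$,
$$\frac1K\Big|\sum_iu_id_i\Big|\le\alpha(1-\bar u).$$
Thus $0\le w\le2\alpha(1-\bar u)\le1-\bar u$, as required.

**Step 2: exact cancellation.** The training data, the $K$ blocks and $Z_T$ form $K+2$ pieces, with consecutive pieces at lag at least $b$. Applying A3 once at each gap, their joint law is within $(K+1)\beta(b)$ of the product law.

Work under the product law and condition on $f$. Let $\chi$ be the bias in (3). Then $d_i$ is independent of $u_i$ and has mean $\bar p_T+\chi-\alpha$. The conditional miscoverage is therefore
$$\mathbb E[\bar u]\,\bar p_T+\alpha(1-\mathbb E[\bar u])-\mathbb E[\bar u](\bar p_T+\chi-\alpha)=\alpha-\chi\,\mathbb E[\bar u].$$
Since $\mathbb E|\chi|\le\rho_T$, the coverage bound follows. Finally, $1-\bar u\le\sum_j|d_j|/L$, and Lemma 2 gives the override probability.

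**Part (ii).** If $p_T^\circ>1/4$, the law $P^\circ$ itself has gap at least $1/20$. Otherwise, use (4) to choose $\Lambda$ with $c_T^1(0)\le1/16$. Then $\Delta_T(0)\ge11/16$.

Take the burst law with $g=5T$ and $x=g\theta=\beta(5T)/50$. The event $A_1=\dots=A_T=0$ has probability at least $1-1.2x$, and $\pi\ge0.99x$. Restricting (5) to this event,
$$p_T\ge(1-1.2x)\Big(p_T^\circ+0.99x\cdot\frac{11}{32}\Big)\ge p_T^\circ+\frac x{40}.$$
The last step uses $x\le1/50$ and $p_T^\circ\le1/4$. One of these two stationary laws therefore has gap at least $x/80=\beta(5T)/4000$. ∎

## 5 Discussion

### 5.1 Limitations

**Mixing of unobserved outcomes.** As in Koukorinis and Silva (2026), A3 concerns both potential outcomes and cannot be checked from data. Our bounds give nothing useful for processes that are not $\beta$-mixing.

**Infinite intervals.** All three algorithms can report $\mathbb R$. With $g_t=\lceil t/2\rceil$, the gate may stay closed for a long time after a large shift. A fixed guard band lets the base recover sooner, at the cost of the term $2L|I|\beta(g)$.

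**Constants and nuisances.** The constants are not optimised. The lower bounds concern the mixing term, and we do not prove that the product-bias term is optimal. All coverage statements concern expected miss counts.

### 5.2 Summary

For counterfactual outcomes under contemporaneous unconfoundedness, the mixing gap $\min_g\{g/T+\beta(g)\}$ is the minimax price of two-sided calibration under drift. Every informative procedure pays for some guard band, whether or not it uses one explicitly. The mixing term falls to $T^{-1}\sum_{k\le T}\beta(k)$ when overcoverage is allowed, and to $\beta(\Theta(T))$ when there is no drift.

## Appendix A: Proof Details

### A.1 Proofs of Proposition 1 and Corollary 1

**Proposition 1.** We adapt the dynamic regret argument of Zinkevich (2003). By (6), $x_t$ and $q_t$ lie in $[-1,2]$, so both are within $2$ of $q_t^*$. The convex function $Q_t$ has subgradient $\alpha-\bar p_t$ at $q_t$. Lemma 1 with $u=(q_t-q_t^*)/2$ gives
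$$\mathbb E\{Q_t(q_t)-Q_t(q_t^*)\}\le\mathbb E(\alpha-\psi_t)(q_t-q_t^*)+4L\beta(g)+2\rho_t.$$
Replacing $q_t$ by $x_t$ on the right costs at most $\gamma L^2(g-1)$. The recursion for $x_t$ gives
$$(\alpha-\psi_t)(x_t-q_t^*)\le\frac{(x_t-q_t^*)^2-(x_{t+1}-q_t^*)^2}{2\gamma}+\frac{\gamma L^2}2.$$
The numerators sum to at most $1/4+4\Pi$, which proves the bound. ∎

**Corollary 1.** The lower bound follows from (1).

For the upper bound, let $g$ minimise $g/T+\beta(g)$. Run Algorithm 1 with the true propensity, $\gamma=c_1/g$ and $s(x,y)=(1+|y|)/(2+|y|)$. Theorem 1(i) gives the stated gap, so it remains to check informativeness.

Let $q^*<\bar q<1$ be the $(1-\alpha)$- and $(1-\alpha/2)$-quantiles of the score under $N(0,1)$. Let $c_0>0$ be the difference of their quantile losses. Under $P_{a,\Lambda}$, the quantity $Q_t(q_t)-Q_t(q^*)$ is at least $c_0\mathbf 1\{q_t>\bar q\}$ when $a_t=0$, and at least $-2$ otherwise. If $\sum_{t\le T}a_t\le\delta T$, Proposition 1 with $\beta=0$ gives
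$$\frac1T\sum_{t\le T}P_{a,\Lambda}(q_t>\bar q)\le\delta+\frac1{c_0}\Big(2\delta+\frac g{c_1T}+c_1L^2\Big).$$
Choose $\delta_0$ and $c_1\le1/L$ small, and then $c_2$ small. The right side is then at most $1/20$ for $\delta\le\delta_0$ and $g\le c_2T$. Thresholds at most $\bar q$ give intervals of bounded length, so the procedure is informative. If $g>c_2T$, a fixed bounded interval is informative and has gap at most $1\le g/(c_2T)$.

For the last claim, the rate $T^{-r/(r+1)}$ and (1) force the implicit guard band to be $O(T^{1/(r+1)})$. Apply (1) again with $\beta(k)=k^{-r'}$. ∎

### A.2 Proof of Theorem 2(ii)

Partition time into blocks $J_i=((i-1)b,ib]$, and put $y_i=\big(\sum_{t\in J_i}(\psi_t-\alpha+\varepsilon)\big)_+$. If $H_t>\lambda$, there are $0\le j<k\le t$ with
$$\sum_{j<l\le k}(\psi_l-\alpha)>\lambda+\alpha(t-k)/2.$$
The window $(j,k]$ consists of whole blocks and at most $2b$ other times. The left side is therefore at most
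$$2bL+\sum_{J_i\subseteq(j,k]}y_i-\varepsilon(k-j).$$
Since $2bL\le\lambda$ and $\varepsilon\le\alpha/2$, we obtain $\sum_{J_i\subseteq(j,t]}y_i>\varepsilon(t-j)$.

Select such windows $(j,t]$ greedily from right to left, as in the one-sided Hardy–Littlewood inequality. They are disjoint and cover every $t\le T$ with $H_t>\lambda$. The number of closed times is thus at most $\varepsilon^{-1}\sum_{J_i\subseteq[1,T]}y_i$.

The first four blocks contribute at most $4bL\le2\lambda$ to this sum. Lemma 2 applies to each later block, because $g_t\ge2b$ there, and it gives
$$\mathbb Ey_i\le\sum_{t\in J_i}\{\mathbb E(\bar p_t-\alpha+\varepsilon)_++\rho_t\}+4L\sqrt{b\{1+B(b)\}}.$$
Summing over at most $T/b$ blocks completes the proof. ∎

### A.3 Base Forecasts

**Algorithm 2.** Use the true propensity and the interval $[-q,q]$, where $q$ is the empirical $(1-\alpha+\varepsilon)$-quantile of $|Y_i|$ over treated times $i\le t/2$. Take $q=1$ if there are none. Under $P^\circ$ we have $\bar p_t\to\alpha-\varepsilon$ in mean, and
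$$\kappa_t\le|\alpha-\mathbb E\bar p_t|+2P^\circ(\text{gate closed at }t).$$
By Theorem 2(ii), the limiting average of $\kappa_t$ is at most $\varepsilon+8L/(\varepsilon\sqrt b)$. This is arbitrarily small for suitable $\varepsilon$ and $\lambda$.

**Algorithm 3.** Suppose the propensity $e$ is known and the score $s(X_t,Y_t(1))$ has a continuous law. Use the smallest threshold $q\in[0,1]$ with
$$\hat p(q):=\frac1{n_0}\sum_{t\le n_0}\frac{W_t}{e(X_t)}\mathbf 1\{s(X_t,Y_t)>q\}\le\alpha.$$
The function $\hat p$ is monotone. At each fixed $q$ it is unbiased for the true miscoverage, with variance at most $v=4L^2\{1+B(n_0)\}/n_0$. Apply Chebyshev's inequality at the thresholds whose true miscoverage is $\alpha\pm x$. This gives $\mathbb P(|\bar p_T-\alpha|>x)\le2v/x^2$, and hence $\mathbb E|\bar p_T-\alpha|\le2\sqrt{2v}$.

## References

Abélès, B., Clerico, E. and Neu, G. (2025). Generalization bounds for mixing processes via delayed online-to-PAC conversions. *Algorithmic Learning Theory*.

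Barber, R. F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

El Halabi, L. and Brandt, A. (2026). Adaptive conformal inference under delayed feedback: coverage guarantees and a delay-to-memory diagnostic. arXiv:2609.07251.

Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *Advances in Neural Information Processing Systems* 34.

Gui, Y., Barber, R. F. and Ma, C. (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.

Koukorinis, A. and Silva, R. (2026). Doubly robust adaptive conformal inference for causal effects under temporal dependence. arXiv:2606.30500.

Lei, L. and Candès, E. (2021). Conformal inference of counterfactuals and individual treatment effects. *Journal of the Royal Statistical Society, Series B* 83, 911–938.

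Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41, 100–115.

Qiao, X., Lin, Y., Ji, K., Wang, X. and Yao, T. (2026). Counterfactual online conformal prediction under adaptive logging. arXiv:2609.30811.

Yang, Y., Kuchibhotla, A. K. and Tchetgen Tchetgen, E. (2024). Doubly robust calibration of prediction sets under covariate shift. *Journal of the Royal Statistical Society, Series B* 86, 943–965.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*.
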